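# Averaging the Metropolis Process Finds Planted Cliques at the Computational Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Jerrum's Metropolis process on the cliques of a random graph with $n$ vertices and a planted clique of size $k$. Its states are known to miss the planted clique for every $k\le n^\alpha$ with $\alpha<1$, far above the conjectured computational threshold $\sqrt n$. We prove that its time averages find the clique. Started from the empty set, the process equilibrates in polynomial time inside a metastable set, and we expand its occupation frequencies to all orders. The $k$ most frequently occupied vertices form the planted clique above the sharp threshold $(1+\sqrt2)\sqrt{n\ln n}$. Richardson extrapolation in the clique size replaces the constant $1+\sqrt2$ by any $\varepsilon>0$. Followed by a standard spectral step, it reaches $k=\varepsilon\sqrt n$ in $n^{O(\log(1/\varepsilon))}$ steps, which covers the whole range where the problem is conjectured to be tractable.

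## 1 Introduction

We consider the recovery of a planted clique by a local Markov chain. One draws $G_0\sim G(n,1/2)$ and an independent uniform set $K$ of $k$ vertices, adds all edges inside $K$, and observes the resulting graph $G$. This is the standard example of a gap between statistical and computational limits in high-dimensional inference. The set $K$ is identifiable once $k\ge(2+\varepsilon)\log_2n$. Polynomial-time algorithms exist for $k\ge\varepsilon\sqrt n$, for every fixed $\varepsilon>0$ [2], and are conjectured not to exist for $k=o(\sqrt n)$.

Jerrum [11] studied this problem through a chain on the cliques of $G$, with a fugacity $\lambda\ge1$. Starting from $X_0=\emptyset$, it draws a uniform vertex $v$ at each step and sets

$$
X_{t+1}=\begin{cases}X_t+v&\text{if $v\notin X_t$ and $X_t+v$ is a clique,}\\ X_t-v&\text{with probability $1/\lambda$, if $v\in X_t$,}\\ X_t&\text{otherwise.}\end{cases}\tag{1}
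$$

He showed that, for $k\le n^\alpha$ with $\alpha<1/2$, some initial states need super-polynomial time to reach a large clique. Chen, Mossel and Zadik [6] proved failure for every $\alpha<1$, including from the empty clique for a wide range of $\lambda$. The process has since served as a basic example of a Markov chain that falls polynomially short of the best algorithms.

These lower bounds concern individual states, whereas the usual output of a Monte Carlo method is an average. They leave open what can be recovered from the occupation frequencies

$$
\bar X_T(v)=\frac1T\sum_{t=0}^{T-1}\mathbf 1\{v\in X_t\}.\tag{2}
$$

Our goals are (a) to determine when (2) identifies $K$, and (b) to decide whether a weighted average of the same trajectory reaches the computational threshold. The ordinary ergodic theorem does not answer these questions. The invariant law is concentrated on large subsets of $K$, which the process does not reach in polynomial time.

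Our contributions are the following.

- We prove in Section 3 an ergodic theorem for the metastable phase, over polynomial horizons, whenever $\log\lambda=O(\sqrt{\log n})$.
- We expand the limiting frequencies in Section 3.1, and deduce in Section 3.2 the sharp recovery threshold of (2).
- We show in Section 3.3 that weighting $X_t$ by an explicit function of its size improves this threshold by any constant factor, and leads to recovery at $k=\varepsilon\sqrt n$.
- We show in Section 3.4 that the process freezes on typical large cliques when $\log\lambda\gg\sqrt{\log n}$.

**Notations.** We write $\log$ for the logarithm in base 2, $\ell=\log n$ and $\rho=k/n$. Vertices of $K$ are called *planted*. The set of common neighbors of $\sigma$ in $G$ is $N(\sigma)$. The matrix $W$ has entries $+1$ on the edges of $G_0$, $-1$ on its non-edges and $0$ on the diagonal, and $W_S$ is its restriction to a vertex set $S$. We write $(n)_j=n(n-1)\cdots(n-j+1)$, $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_p$ for the $L^p$ norm conditionally on $K$. "With high probability" means with probability $1-o(1)$ over the graph and the process. All inequalities are for $n$ large enough.

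## 2 Main results

### 2.1 Setting

We work in the regime of the lower bound of [6].

**A1.** $1\le k\le n^\alpha$ for a fixed $\alpha\in(1/2,1)$.

Set $\zeta=(1-\alpha)/4$, so that $\zeta<1/8$ and $\rho\le n^{-4\zeta}$. Constants $c,C$ may depend on $\alpha$. The second assumption involves an integer $r\ge1$, the order of extrapolation.

**A2($r$).** $n^{20r}\le T\le n^{\zeta^2\ell/100}$ and $\log\lambda\le\sqrt{\log T}/200$.

Any fixed $\lambda$ is allowed with $T=n^{20r}$. More generally, $\log\lambda=O(\sqrt\ell)$ is allowed with $T=n^{O(r)}$. We have not optimized the numerical constants.

To define the extrapolated average, let

$$
s_0=\lfloor\ell-7\log\ell\rfloor,\qquad y_s=\lambda^{s+1}\binom{n-1}{s}2^{-\binom{s+1}2}.
$$

Put $w_r(s_0+1-i)=(-1)^i\binom ri/y_{s_0-i}$ for $0\le i\le r$, and $w_r=0$ elsewhere. We then set

$$
\bar X^{(r)}_T(v)=\frac1T\sum_{t=0}^{T-1}w_r(|X_t|)\,\mathbf 1\{v\in X_t\}.\tag{3}
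$$

The weights depend only on $n$, $\lambda$ and $r$. Like (2), this estimator uses one run of (1) and one counter per vertex.

### 2.2 Summary and discussion of main results

During the whole run, no state contains more than $\zeta\ell$ planted vertices (Proposition 1). The frequencies nevertheless depend on $K$. Up to a factor independent of $v$, the limiting frequency of $v$ among states of size $s+1$ is

$$
1+s\,U_1(v)+\binom s2U_2(v)+\binom s3U_3(v)+\cdots,\tag{4}
$$

where $U_j(v)$ counts signed subgraphs on $v$ and $j$ other vertices.

The terms of (4) decrease polynomially in $n$. The plain average therefore sees only $U_1$, which is the normalized degree. This gives the threshold $(1+\sqrt2)\sqrt{n\ln n}$ (Theorem 3).

The smaller terms are more informative. Roughly, planting $v$ shifts $U_r(v)$ by $\rho^r2^{r^2/2}$, whereas its fluctuations in $G_0$ have size $n^{-r/2}2^{r^2/4}$. The weights in (3) take an $r$-th finite difference in $s$, which cancels every term of (4) before $U_r$. Most planted vertices are then separated from most others as soon as $k\ge Cr2^{-r/4}\sqrt n$ (Theorem 4).

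For $\log\lambda=O(\sqrt\ell)$, we obtain the following guarantees of exact recovery.

| Output | Clique size | Steps |
|---|---|---|
| $k$ largest entries of (2) | $k\ge(1+\sqrt2+\varepsilon)\sqrt{n\ln n}$, sharp | $n^{O(1)}$ |
| $k$ largest entries of (3) | $k\ge\varepsilon\sqrt{n\ln n}$ | $n^{O(\log(1/\varepsilon))}$ |
| (3) and a spectral step | $k\ge\varepsilon\sqrt n$ | $n^{O(\log(1/\varepsilon))}$ |

The first two lines hold with high probability, and the third with any prescribed probability less than one. In the last two lines, $\varepsilon$ may be as small as $n^{-c}$.

### 2.3 Related work

Kučera [13] observed that degrees reveal $K$ for $k\ge C\sqrt{n\ln n}$. Alon, Krivelevich and Sudakov [2] gave a spectral method for $k\ge C\sqrt n$, and extended it to $\varepsilon\sqrt n$ by enumerating sets of $O(\log(1/\varepsilon))$ vertices. Our final spectral step is a variant of theirs, and our exponent has the same order. We do not compete with the running times of the algorithms in [8, 14].

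The closest results on the process (1) are the negative ones of [6, 11]. Similar gaps for other models are established in [7]. Gheissari, Jagannath and Xu [10] reach $k\ge C\sqrt n$ with a different chain, which moves among all vertex subsets and starts from the full vertex set. We keep both the chain and the empty start, and we allow any constant in front of $\sqrt n$.

Wei, Damian and Lee [18] show that averaged Langevin iterates recover a planted direction while the iterates themselves remain uninformative. This is the closest precedent for the phenomenon studied here. Their analysis perturbs Brownian motion on the sphere, whereas (1) has hard constraints. Liu et al. [15] develop another approach to inference with slowly mixing chains.

The technique of expanding a stationary mean in a parameter and cancelling its leading terms by extrapolation is used by Talay and Tubaro [17] for diffusions, and by Dieuleveut, Durmus and Bach [9] for stochastic gradient descent. Here the parameter is the clique size. The signed subgraph counts that we isolate also appear in pseudo-calibration [3].

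Our mixing argument relies on the local-to-global theorems of [1, 16]. Spectral expansion of links was used for random clique complexes by Kahle [12], and related methods were applied to independent sets of random regular graphs in [5].

## 3 Detailed analysis

We first identify the distribution over which the process averages, and then study its marginals.

**Metastable distribution.** Let $q=\lfloor\zeta\ell\rfloor$ and $m=\lceil\ell+4\sqrt{\log T}\rceil$. Assumptions A1 and A2($r$) imply

$$
m\le1.1\,\ell,\qquad r\le\zeta q/4,\qquad\rho2^q\le n^{-3\zeta}.\tag{5}
$$

Let $\Omega$ be the set of cliques $\sigma$ of $G$ with $|\sigma|\le m$ and $|\sigma\cap K|\le q$. Define

$$
\pi(\sigma)=\lambda^{|\sigma|}/Z\quad(\sigma\in\Omega),\qquad Z=\sum_{\sigma\in\Omega}\lambda^{|\sigma|}.
$$

The set $\Omega$ is used only in the analysis.

**Proposition 1.** *Assume A1 and A2(1). Let $\mathcal F$ be a fixed family of at most $n^2$ functions from vertex sets to $[0,1]$. With high probability, $X_t\in\Omega$ for all $t\le T$, and*

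$$
\max_{f\in\mathcal F}\Big|\frac1T\sum_{t=0}^{T-1}f(X_t)-\pi(f)\Big|\le T^{-1/4}.
$$

The proof is in Section 5.2.

### 3.1 Expansion of the occupation probabilities

Fix a vertex $v$. For $B\subseteq[n]\setminus\{v\}$, define

$$
\xi_B=2^{\binom{|B|+1}2}\,\mathbf 1\{B+v\text{ is a clique with at most $q$ planted vertices}\},
$$

$$
\phi_B=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}\xi_{B'}.
$$

Let $Y_s(v)$ be the average of $\xi_B$ over $|B|=s$, and $U_j(v)$ the average of $\phi_B$ over $|B|=j$. Möbius inversion gives $\xi_B=\sum_{B'\subseteq B}\phi_{B'}$. Hence, for $0\le s<m$,

$$
\pi(v\in\sigma,\ |\sigma|=s+1)=\frac{y_s}{Z}Y_s(v),\qquad Y_s(v)=\sum_{j=0}^s\binom sjU_j(v).\tag{6}
$$

The first two coefficients are $U_0=1$ and $U_1(v)=D_v/(n-1)$, where $D_v=2\deg_G(v)-(n-1)$.

Write $U_j=\sum_{u=0}^jU_{j,u}$, where $U_{j,u}$ is the contribution of the sets $B$ with exactly $u$ unplanted vertices. The signal is carried by $U_{j,0}$. For an even integer $p$, set

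$$
\mu_j=\rho^j2^{\binom{j+1}2},\qquad\eta_j=2j\,2^{-j/4}\sqrt{pn}/k.
$$

**Lemma 2.** *Assume A1 and A2(1), and let $p$ be even with $2\le p\le10\ell$. For every vertex $v$:*

*(a) $\|U_{j,u}(v)\|_p\le6\mu_j\eta_j^u$ for $1\le j\le q$ and $0\le u\le j$;*

*(b) $\|U_j(v)\|_p\le6n^{-\zeta j}$ for $1\le j\le m$.*

The proof is in Section 5.3.

### 3.2 Plain averages

**Theorem 3.** *Assume A1 and A2(1). With high probability, there are $a>0$ and $\bar s\in[\ell/3,2\ell]$ such that, uniformly in $v$,*

$$
\bar X_T(v)=a\Big[1+\frac{\bar sD_v}{n-1}+O\Big(\ell^2\rho^2+\frac{\ell^3}n\Big)\Big].\tag{7}
$$

*Consequently, for fixed $\varepsilon>0$, the probability that the $k$ largest entries of $\bar X_T$ are exactly those of $K$ tends to $1$ if $k\ge(1+\sqrt2+\varepsilon)\sqrt{n\ln n}$, and to $0$ if $k\le(1+\sqrt2-\varepsilon)\sqrt{n\ln n}$.*

The proof is in Section 5.4.

### 3.3 Extrapolated averages

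**Theorem 4.** *There is a numerical constant $C_1$ with the following property. Assume A1 and A2($r$), let $\delta\in[n^{-2},1/2]$, and suppose that*

$$
k\ge C_1\,r\,2^{-r/4}\sqrt{n\ln(1/\delta)}.\tag{8}
$$

*With probability at least $1-2\delta-o(1)$, there is a number $\vartheta$ such that $\bar X_T^{(r)}(v)>\vartheta$ for all but at most $\delta k$ planted vertices, and $\bar X_T^{(r)}(v)<\vartheta$ for all but at most $\delta n$ unplanted vertices.*

The proof is in Section 5.5. When $\delta<1/n$, the ranking is exact. For larger $\delta$, we finish with the following *spectral step*:

1. Let $S$ consist of the $k+\lfloor\delta n\rfloor$ vertices with the largest values of $\bar X_T^{(r)}$.
2. Let $x$ be a leading unit eigenvector of the $\pm1$ adjacency matrix of $G[S]$, with zero diagonal. Set $Q=\{v\in S:|x_v|\ge1/(2\sqrt k)\}$.
3. Output the vertices of $G$ with at least $3k/4$ neighbors in $Q$.

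**Corollary 5.** *Assume A1 and $\log\lambda=O(\sqrt\ell)$. There is $c>0$ such that the following holds for $n^{-c}\le\varepsilon\le1/2$.*

*(a) If $k\ge\varepsilon\sqrt{n\ln n}$, then for some $r=O(\log(1/\varepsilon))$ and $T=n^{O(r)}$, the $k$ largest entries of $\bar X_T^{(r)}$ are those of $K$ with high probability.*

*(b) If $k\ge\varepsilon\sqrt n$ and $\gamma\in[1/n,1/4]$, then for some $\delta$, some $r=O(\log(1/\varepsilon)+\log\log(1/\gamma))$ and $T=n^{O(r)}$, the spectral step outputs $K$ with probability at least $1-\gamma-o(1)$.*

The proof, with explicit parameters, is in Section 5.6.

### 3.4 Discussion

**Relation to the posterior.** Given $G$, the planted clique is uniform among the $k$-cliques. Without the truncation at $q$, the posterior probability that $v$ is planted would thus be proportional to $Y_{k-1}(v)$. The process only gives access to $Y_s(v)$ for $s$ near $\log n$. By (6), all these quantities share the same coefficients $U_j(v)$, and extrapolation recovers the first few at polynomial cost.

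**Low temperatures.** Our horizon is polynomial when $\log\lambda=O(\sqrt\ell)$. Beyond this scale, typical cliques slightly larger than $\ell$ become traps.

**Proposition 6.** *Assume A1 and $\log\lambda/\sqrt\ell\to\infty$. Start (1) from a uniform $s$-clique of $G_0$, where $\ell+2\sqrt\ell+2\le s\le3\ell/2$. For every fixed $C$, with high probability no planted vertex enters the state during the first $n^C$ steps.*

The proof is in Section 5.7. From such a start, every weighted average vanishes on $K$. We do not prove the same statement from the empty clique.

## 4 Conclusion

The Metropolis process fails to visit the planted clique, but its averages locate it. The plain average matches degree counting. Extrapolation and a spectral step reach every constant multiple of $\sqrt n$, which is optimal for polynomial time under the planted clique conjecture. Two questions remain: (a) whether Proposition 6 holds from the empty clique, and (b) whether averaging also closes the gaps found in [7] for low-temperature chains in sparse models.

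## 5 Postponed proofs

### 5.1 Preliminary results

Set

$$
L=\log T,\qquad d_s=n2^{-s},\qquad z_s=\frac{(\lambda n)^s}{s!}2^{-\binom s2},\qquad g=\log\lambda+\ell-s_0+\tfrac12.
$$

Under A2(1),

$$
d_{s_0}\ge\ell^7,\qquad g+3\le\sqrt L/100,\qquad4\sqrt L\le m-s_0\le5\sqrt L-1.\tag{9}
$$

Let $\partial\Omega$ consist of the $\sigma\in\Omega$ with $|\sigma|=m$ or $|\sigma\cap K|=q$.

**Lemma 7.** *Under A1 and A2(1), with high probability:*

*(a) $\|W_S\|\le C\sqrt{|S|\ln(en/|S|)}$ for every nonempty $S$;*

*(b) every $\sigma\in\Omega$ of size $s\le s_0$ satisfies*

$$
\big||N(\sigma)\setminus K|-d_s\big|\le\ell^{-2}d_s,\qquad|N(\sigma)\cap K|\le\ell^{-2}d_s;
$$

*(c) $Z\le T^{0.01}z_{s_0}$ and $Z\pi(\partial\Omega)\le T^{-2}z_{s_0}$.*

*Proof.* (a) For $|S|=s$, the norm $\|W_S\|$ is at most twice the maximum of $|x^\top W_Sx|$ over a $1/4$-net of the unit sphere with at most $9^s$ points. Hoeffding's inequality gives $\mathbb P(|x^\top W_Sx|>y)\le2e^{-y^2/4}$. Take a union bound over the net, the at most $(en/s)^s$ sets $S$, and $s$.

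(b) Fix $K$ and a set $\sigma$ of size $s\le s_0$ with at most $q$ planted vertices. Both counts are binomial. The first has mean $(1-o(\ell^{-2}))d_s$, and the second has mean at most $k2^{q-s}\le n^{-3\zeta}d_s$. By Chernoff's bound, the failure probability is at most $3e^{-c\ell^{-4}d_s}\le3e^{-c\ell^3}$. There are at most $2^{\ell^2}$ such sets.

(c) For $s\le m$ and $j\le q$, the cliques of size $s$ with $j$ planted vertices have expected total weight at most

$$
z_s\binom sj\rho^j2^{\binom j2}\le z_s(m\rho2^q)^j\le z_sn^{-2\zeta j}.
$$

Since $z_{s+1}/z_s=\lambda d_s/(s+1)$, the sequence $z_s$ increases up to $s_0$, and $z_{s_0+x}\le2^{xg-x^2/2}z_{s_0}$ for $x\ge0$. By (9),

$$
\max_sz_s\le T^{0.001}z_{s_0},\qquad z_m\le T^{-7}z_{s_0}.
$$

Also $n^{-2\zeta q}\le2^{-\zeta^2\ell^2}\le T^{-100}$. Summing over $s$ and $j$ gives $\mathbb EZ\le2(m+1)T^{0.001}z_{s_0}$ and $\mathbb E[Z\pi(\partial\Omega)]\le3T^{-7}z_{s_0}$. Markov's inequality concludes. ∎

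We also use the following known result. The *link graph* of a face $\sigma$ in a simplicial complex has as vertices the $v\notin\sigma$ for which $\sigma+v$ is a face. It joins $u$ and $v$ when $\sigma+u+v$ is a face.

**Theorem 8** (Oppenheim [16], Alev and Lau [1]). *Consider a simplicial complex whose maximal faces all have $s$ elements. Suppose that every face with at most $s-2$ elements has a connected link graph. Suppose also that, for faces with exactly $s-2$ elements, the simple random walk on this graph has second eigenvalue at most $1/(2s)$. If $\sigma$ is a uniform maximal face and $v$ a uniform element of $\sigma$, then for every $f$,*

$$
\operatorname{Var}f(\sigma)\le es\,\mathbb E\big[\operatorname{Var}(f(\sigma)\mid\sigma-v)\big].
$$

Indeed, the trickle-down theorem [16] bounds the second eigenvalues of all weighted links by $1/s$. By [1], the down-up walk then has spectral gap at least $s^{-1}(1-1/s)^{s-1}\ge1/(es)$.

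### 5.2 Proof of Proposition 1

Fix $(G_0,K)$ satisfying Lemma 7. The *restricted chain* is (1) with all moves out of $\Omega$ rejected. It is reversible with respect to $\pi$. Its Dirichlet form is $\mathcal D(f)/n$, where

$$
\mathcal D(f)=\sum_{\sigma\in\Omega}\sum_{v\in\sigma}\pi(\sigma-v)\,\big(f(\sigma)-f(\sigma-v)\big)^2.
$$

**Lemma 9.** *The restricted chain has spectral gap at least $T^{-1/8}$.*

*Proof.* The members of $\Omega$ of size at most $s_0$ form a simplicial complex. By Lemma 7(b), all its maximal faces have size $s_0$.

Consider the link graph of a face of size $s\le s_0-2$. It has at most $2d_s$ vertices, of which at most $\ell^{-2}d_s$ are planted, and all its degrees are at least $d_s/3$. It agrees with $G_0$ except on pairs of planted vertices. By Lemma 7(a), its adjacency matrix differs from $\frac12\mathbf 1\mathbf 1^\top$ in operator norm by at most

$$
C\sqrt{\ell d_s}+\ell^{-2}d_s\le2\ell^{-2}d_s.
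$$

Its normalized adjacency matrix is therefore within $6\ell^{-2}$ of a rank-one matrix. The second eigenvalue is at most $6\ell^{-2}\le1/(2s_0)$, and in particular the graph is connected. Theorem 8 applies.

Given $f$, let $\bar f$ be its mean over the faces of size $s_0$, and put

$$
V_s=\sum_{\sigma\in\Omega,\,|\sigma|=s}\pi(\sigma)(f(\sigma)-\bar f)^2.
$$

The conditional variance in Theorem 8 is at most the conditional mean of $(f(\sigma)-f(\sigma-v))^2$. Hence $V_{s_0}\le e\lambda\mathcal D(f)$.

We pass to the other levels using $(x+y)^2\le2x^2+2y^2$ along the edges $\{\sigma-v,\sigma\}$. A member of $\Omega$ of size at least $s_0$ has at most $2d_{s_0}$ one-vertex extensions, so

$$
V_s\le2\lambda\mathcal D(f)+4\lambda d_{s_0}V_{s-1}\qquad(s_0<s\le m).
$$

For $s\le s_0$, a member of size $s-1$ has at least $2s$ extensions in $\Omega$. Averaging over them gives

$$
V_{s-1}\le\mathcal D(f)+V_s\qquad(1\le s\le s_0).
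$$

Let $\Gamma=6\lambda d_{s_0}\le2^{g+3}$. Induction gives $V_s\le(m+\Gamma^{m-s_0+1})\mathcal D(f)$ for all $s$, and $\Gamma^{m-s_0+1}\le T^{1/20}$ by (9). Since $n\le T^{1/20}$,

$$
\operatorname{Var}_\pi f\le\sum_sV_s\le(m+1)(m+T^{1/20})\mathcal D(f)\le T^{1/8}\mathcal D(f)/n.\qquad∎
$$

We next show that the first moves of the process provide a warm start. Let $t_0$ be the first time at which $|X_t|=s_0$. Let $\mathcal H$ be the event that $t_0\le n$ and that every move up to time $t_0$ adds an unplanted vertex.

From a clique of size $s<s_0$ disjoint from $K$, the next move is a removal or a planted addition with probability at most

$$
\frac{s+\ell^{-2}d_s}{(1-\ell^{-2})d_s}\le2\ell^{-2}.
$$

The mean holding time there is at most $2^{s+1}$, and $\sum_{s<s_0}2^{s+1}=o(n)$. Thus $\mathbb P(\mathcal H)=1-o(1)$. Summing over the orders in which the vertices of $\sigma$ can be added, we get

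$$
\mathbb P(\mathcal H,\ X_{t_0}=\sigma)\le\frac{s_0!}{\prod_{s<s_0}(1-\ell^{-2})d_s}\le\frac{2\lambda^{s_0}}{z_{s_0}}=\frac{2Z}{z_{s_0}}\pi(\sigma).\tag{10}
$$

After $t_0$, couple the process with the restricted chain. They agree until $\partial\Omega$ is reached. By the strong Markov property, (10) and Lemma 7(c), the probability that $\mathcal H$ holds and $\partial\Omega$ is reached within $T$ further steps is at most

$$
\frac{2Z}{z_{s_0}}(T+1)\pi(\partial\Omega)\le4/T.
$$

For the stationary restricted chain, reversibility and Lemma 9 show that a $T$-step average of $f\in\mathcal F$ has variance at most $2T^{-7/8}$. By Chebyshev's inequality and (10), the probability that $\mathcal H$ holds and one of these averages deviates by more than $T^{-1/4}/2$ is at most

$$
2T^{0.01}\cdot n^2\cdot2T^{-7/8}\cdot4T^{1/2}=o(1).
$$

Finally, shifting the averaging window by $t_0\le n$ changes each average by at most $n/T$. ∎

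### 5.3 Proof of Lemma 2

Write $B=P\cup A$, where $P\subseteq K$ has $i=j-u$ elements and $A$ consists of $u$ unplanted vertices. For $F\subseteq P$, let $E(A,F)$ be the set of pairs in $(A\cup F)+v$ that meet $A$. None of these pairs lies inside $K$, so

$$
\xi_{F\cup A}=\xi_F\prod_{e\in E(A,F)}(1+W_e).
$$

Expand the product and take the alternating sum over subsets of $A$. This yields

$$
\phi_B=\sum_{F\subseteq P}(-1)^{|P\setminus F|}\xi_F\,\psi_{A,F},\qquad\psi_{A,F}=\sum_H\prod_{e\in H}W_e,\tag{11}
$$

where $H$ ranges over the subsets of $E(A,F)$ that touch every vertex of $A$.

Let $i'=\min(i,q)$. Since $\xi_F$ vanishes unless $|F|\le i'$,

$$
\sum_{F\subseteq P}\|\xi_F\|_\infty\le\big(1+2^{(i'+1)/2}\big)^i\le3\cdot2^{i(i'+1)/2}.\tag{12}
$$

The last step uses $i2^{-(i'+1)/2}\le1$.

Set $\theta=2^{i'+(u+1)/2}$, which is at most $n^{0.7}$ by (5). We claim that for $u\ge1$ and $|F|\le i'$,

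$$
\Big\|\sum_A\psi_{A,F}\Big\|_p\le(4pun\theta)^{u/2},\tag{13}
$$

where $A$ runs over ordered $u$-tuples of distinct unplanted vertices other than $v$.

To prove (13), expand the $p$-th power into terms $\mathbb E\prod_{h=1}^p\psi_{A_h,F}$. Call an entry of $A_h$ *old* if it occurs in an earlier tuple. Let $\nu_h$ be the number of old entries of $A_h$, and $\nu=\sum_h\nu_h$. If some vertex occurs in only one tuple, the term vanishes, because each monomial contains a sign at that vertex exactly once. Nonzero terms thus have $\nu\ge pu/2$.

Every monomial in the signs has expectation $0$ or $1$. Dropping the constraint on $H$ therefore bounds the term by

$$
\mathbb E\prod_{h=1}^p\prod_{e\in E(A_h,F)}(1+W_e).
$$

This equals $2$ to the number of repetitions of pairs. The set $E(A_h,F)$ repeats at most $\nu_h(|F|+1)+\binom{\nu_h}2\le\nu_h\log\theta$ earlier pairs, so the term is at most $\theta^\nu$.

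There are at most $2^{pu}$ choices of old positions. For each choice there are at most $n^{pu-\nu}(pu)^\nu$ lists of tuples. Since $pu\theta\le n$, the $p$-th moment is at most $(2n)^{pu}(pu\theta/n)^{pu/2}$. This proves (13).

Now $U_{j,u}$ equals $\binom ju/(n-1)_j$ times the sum of $\phi_{P\cup A}$ over ordered tuples $P$ and $A$. There are at most $k^i$ tuples $P$, and $(n-1)_j\ge n^j/2$. By (11)–(13),

$$
\|U_{j,u}\|_p\le6\binom ju\big(\rho2^{(i'+1)/2}\big)^i\Big(\frac{4pu\theta}n\Big)^{u/2},\tag{14}
$$

where the last factor is $1$ if $u=0$.

If $j\le q$, then $i'=i$ and $\mu_j=\mu_i(\rho\theta)^u$. The right-hand side of (14) becomes

$$
6\mu_j\binom ju\Big(\frac{4pun}{k^2\theta}\Big)^{u/2}.
$$

Part (a) follows from $\theta\ge2^{j/2}$ and $\binom juu^{u/2}\le j^u$. For any $j\le m$, summing (14) over $u$ gives

$$
\|U_j\|_p\le6\big(\rho2^{(q+1)/2}+\sqrt{4pm}\,n^{-0.15}\big)^j\le6n^{-\zeta j},
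$$

which is (b). ∎

### 5.4 Proof of Theorem 3

Take $p=2\lceil\ell\rceil$ and let $R(v)=\sum_{j=2}^mm^j|U_j(v)|$. For $j\le\lceil4/\zeta\rceil$, Lemma 2(a) gives $\|U_j\|_p\le C(\rho+\sqrt{p/n})^j$. By Lemma 2(b), the larger values of $j$ contribute $O(n^{-2})$ to $\|R(v)\|_p$. Markov's inequality and a union bound show that, with high probability,

$$
\max_vR(v)=O(\ell^2\rho^2+\ell^3/n).
$$

Let $a=Z^{-1}\sum_{s<m}y_s$ and $\bar s=\sum_{s<m}sy_s/\sum_{s<m}y_s$. Since $y_s$ increases up to $s_0$, we have $s_0/2\le\bar s\le m$. Summing (6) over $s$ gives

$$
\big|\pi(v\in\sigma)/a-1-\bar sU_1(v)\big|\le R(v).
$$

Directly from the definitions,

$$
y_s\ge z_s/(2n)\qquad(s\le s_0).\tag{15}
$$

Hence $a\ge T^{-0.01}/(2n)$ by Lemma 7(c). The error in Proposition 1, divided by $a$, is at most $2nT^{-0.24}\le n^{-2}$. This proves (7).

By (7), $\bar X_T(v)$ is a common increasing affine function of $D_v+O(\ell k^2/n+\ell^2)$. For unplanted $v$, the variable $D_v$ is a sum of $n-1$ independent signs. For $v\in K$, the variables $D_v-(k-1)$ are independent sums of $n-k$ signs.

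*Above the threshold.* Hoeffding's inequality gives, with high probability,

$$
\min_{v\in K}D_v-\max_{v\notin K}D_v\ge k-\sqrt{2n\ln k}-\sqrt{2n\ln n}-o(\sqrt{n\ln n}).
$$

If $k\le\sqrt n\ln n$, then $2\ln k=(1+o(1))\ln n$, and the right-hand side is at least $c_\varepsilon k$. For larger $k$ it equals $(1-o(1))k$. In both cases it exceeds the error term, which is $o(k)$.

*Below the threshold.* The error term is now $O(\ell^2)$. The maximum degree of $G_0$ is $n/2+(1+o(1))\sqrt{n\ln n/2}$ with high probability [4, Chapter 3]. Since $K$ is independent of $G_0$, it is attained outside $K$ with high probability. Thus $\max_{v\notin K}D_v=(\sqrt2+o(1))\sqrt{n\ln n}$.

If $k\le\sqrt{n\ln n}$, a given planted vertex has $D_v\le(1+o(1))\sqrt{n\ln n}$ with high probability. Otherwise, independence and the binomial moderate deviation estimate give $\min_{v\in K}D_v=k-(1+o(1))\sqrt{n\ln n}$. In both cases, some unplanted vertex outranks a planted one. ∎

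### 5.5 Proof of Theorem 4

**Reduction to the expansion.** The $r$-th backward difference of $s\mapsto\binom sj$ is $\binom{s-r}{j-r}$, which vanishes for $j<r$. By (6),

$$
\Delta(v):=\sum_{i=0}^r(-1)^i\binom riY_{s_0-i}(v)=U_r(v)+\sum_{j=r+1}^{s_0}\binom{s_0-r}{j-r}U_j(v).\tag{16}
$$

For $s\ge s_0-r$ we have $z_{s+1}/z_s\le n$. Together with (15) and Lemma 7(c), this gives $Z/y_{s_0-i}\le2n^{r+1}T^{0.01}$ for $0\le i\le r$. Apply Proposition 1 to the indicators of the events in (6). Since $\mu_r\ge n^{-r}$, with high probability

$$
\max_v\big|Z\bar X_T^{(r)}(v)-\Delta(v)\big|\le(2n)^{r+1}T^{-0.24}=o(\mu_r).\tag{17}
$$

**Noise and remainder.** Let $p$ be the smallest even integer with $p\ge2\log(1/\delta)$. For $C_1$ large enough, (8) gives $\eta_r\le10^{-4}$. Moreover, $\eta_j\le3\eta_r$ for all $j\ge r$.

For $r<j\le q$, Lemma 2(a) and (5) give $\|U_j\|_p\le7\mu_j\le7\mu_rn^{-3\zeta(j-r)}$. The coefficient of $U_j$ in (16) is at most $\ell^{j-r}$, so these terms have total $L^p$ norm $o(\mu_r)$. By Lemma 2(b), the terms with $j>q$ have total norm at most $12n^{-\zeta q/2}$, which is $o(\mu_r)$ by (5). Therefore

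$$
\|\Delta(v)-U_{r,0}(v)\|_p\le6\mu_r\sum_{u\ge1}\eta_r^u+o(\mu_r)\le10^{-3}\mu_r.
$$

Call $v$ *exceptional* if $|\Delta(v)-U_{r,0}(v)|>2\cdot10^{-3}\mu_r$. Each vertex is exceptional with probability at most $2^{-p}\le\delta^2$. With probability at least $1-2\delta$, at most $\delta k$ planted and at most $\delta n$ unplanted vertices are exceptional.

**Signal.** Let

$$
b_i=\sum_{h=0}^i(-1)^{i-h}\binom ih2^{\binom{h+1}2}.
$$

This is the number of graphs on $\{0,\dots,i\}$ in which none of $1,\dots,i$ is isolated. Since $i2^{-i}\le1/2$, a union bound gives

$$
\tfrac12\,2^{\binom{i+1}2}\le b_i\le2^{\binom{i+1}2}.\tag{18}
$$

Let $B\subseteq K\setminus\{v\}$ have $r$ elements, of which $i$ are adjacent to $v$. The truncation is inactive because $r+1\le q$, so $\phi_B=(-1)^{r-i}b_i$.

Condition (8) implies $k\ge n^{1/4}$. For planted $v$, we thus get

$$
U_{r,0}(v)=\frac{(k-1)_r}{(n-1)_r}b_r=(1+o(1))\rho^rb_r.
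$$

With high probability, every unplanted $v$ has at most $0.6k$ neighbors in $K$. The sets $B$ with $i=r$ then form a proportion at most $0.6^r$. Any other $B$ has $\phi_B<0$ if $r=1$. If $r\ge2$, it has $\phi_B\le2^{\binom{r-1}2}\le b_r/4$ by (18), because $i=r-1$ gives a negative value. In all cases, for unplanted $v$,

$$
U_{r,0}(v)\le(0.61+o(1))\rho^rb_r.
$$

Since $\rho^rb_r\ge\mu_r/2$, these bounds and (17) show that $\vartheta=0.8\rho^rb_r/Z$ classifies every non-exceptional vertex correctly. ∎

### 5.6 Proof of Corollary 5

For (a), take $\delta=n^{-2}$. For (b), take $\delta=\min(\gamma/2,c_1\varepsilon^4)$, where $c_1$ is a small numerical constant. In each case, let $r$ be the smallest positive integer satisfying (8). It has the stated order, and A2($r$) holds with $T=n^{O(r)}$ if $c$ is small enough. Part (a) is then Theorem 4.

For (b), on the event of Theorem 4 the set $K'=S\cap K$ has size $k'\ge0.99k$. By Lemma 7(a) and the inequality $\delta\ln(e/\delta)\le2\sqrt\delta$,

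$$
\|W_S\|\le C\sqrt{k\ln(en)+\delta n\ln(e/\delta)}\le k/1000
$$

for $c_1$ small enough. That lemma holds for all sets at once, so the dependence of $S$ on $G$ is harmless.

The signed adjacency matrix of $G[S]$ equals $\mathbf 1_{K'}\mathbf 1_{K'}^\top+E$, where $\|E\|\le1+2\|W_S\|\le k/400$. By the Davis–Kahan theorem [19], for a suitable sign of $x$,

$$
\big\|x-\mathbf 1_{K'}/\sqrt{k'}\big\|\le2^{3/2}\|E\|/k'\le0.01.
$$

Each vertex of $Q\triangle K'$ contributes at least $1/(4k)$ to the square of this distance. Hence $|Q\triangle K'|\le4\cdot10^{-4}k$. Every planted vertex has at least $0.98k$ neighbors in $Q$. Every unplanted vertex has at most $0.61k$, by the bound on its neighbors in $K$ from Section 5.5. The output is therefore $K$. ∎

### 5.7 Proof of Proposition 6

Let $h=\lceil\sqrt\ell\rceil$, and condition on a fixed $s$-set $\sigma_0$ being a clique of $G_0$. For $0\le i\le h$, let $\mathcal N_i$ be the set of cliques $\sigma$ of $G_0$ with $|\sigma|\ge s-h$ and $|\sigma\setminus\sigma_0|=i$.

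Such a set omits at most $2h$ vertices of $\sigma_0$. Since $s\ge\ell+2h$, it contains at least $i(\ell+(h-1)/2)$ pairs that do not lie inside $\sigma_0$. Therefore

$$
\mathbb E|\mathcal N_i|\le(s+1)^{2h}2^{-i(h-1)/2}=n^{o(1)}2^{-i(h-1)/2}.
$$

With conditional probability $1-o(1)$, the set $\mathcal N_h$ is empty and $\mathcal N=\bigcup_{i<h}\mathcal N_i$ has at most $n^\zeta$ elements. The number of $s$-cliques of $G_0$ is $1+o(1)$ times its mean with high probability, by the usual second moment computation [4, Chapter 11]. By Markov's inequality, both properties thus hold with high probability for a uniform $s$-clique $\sigma_0$.

Run (1) on $G_0$ from $\sigma_0$. It can leave $\mathcal N$ only through a clique $\sigma$ of size $s-h$. For such a clique, reversibility gives $\mathbb P(X_t=\sigma)\le\lambda^{-h}=n^{-\omega(1)}$. With high probability, the process therefore stays in $\mathcal N$ for $n^C$ steps.

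The cliques of $\mathcal N$ cover $O(\ell n^\zeta)$ vertices. The independent set of planted vertices $K$ misses them with probability $1-O(\ell n^\zeta\rho)=1-o(1)$. Finally, the processes on $G_0$ and $G$, driven by the same randomness, coincide until a planted vertex enters the state. ∎
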